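# Approximate Zero-Variance Importance Sampling without High-Probability Cycles: A Short Proof of the L'Ecuyer–Tuffin Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study importance sampling (IS) for the probability that a Markov chain on a fixed finite state space reaches a set of failed states before it regenerates. The sampling law is obtained by substituting an approximation $v$ for the value function $\mu$ in the zero-variance change of measure. L'Ecuyer and Tuffin showed that, in the absence of high-probability cycles, the estimator has vanishing relative error (VRE) if $v/\mu\to1$ as a rarity parameter goes to 0, and bounded relative error (BRE) if $v=\Theta(\mu)$. We deduce both theorems from one explicit inequality. Cutting the first cycle out of a path bounds the second moment in terms of two finite sums, one over simple paths and one over simple cycles, and a telescoping product bounds each of them. The same cut shows that the dominant paths provide approximations $v$ of the required accuracy. The proof is self-contained, and it requires no estimate of the length of a simulation run and no rate of convergence for $v/\mu$.

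**Keywords** Monte Carlo · rare events · importance sampling · loop erasure

## 1 Introduction

Several dependability measures of a highly reliable Markovian system (HRMS) involve the probability $\mu_0$ that the system, started with every component working, fails before it is fully repaired. This probability is usually too small to be estimated by crude simulation. Importance sampling (IS) can estimate it with zero variance, but only if the corresponding probability $\mu(y)$ is already known for every starting state $y$. In practice, one uses an approximation $v$ of $\mu$, and the question is how accurate $v$ has to be.

L'Ecuyer and Tuffin [5] gave an answer for finite chains indexed by a rarity parameter $\varepsilon$, under the assumption that cycles have probability $O(\varepsilon^\delta)$ for some $\delta>0$. Their main theorem gives vanishing relative error (VRE) when $v/\mu\to1$, and a companion theorem gives bounded relative error (BRE) when $v=\Theta(\mu)$.

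The difficulty is that the error in $v$ is compounded at every transition, and the number $\tau$ of transitions is unbounded. The proof in [5] therefore studies $\tau$ under the IS law. It computes the asymptotic IS probabilities of paths, argues that the dominant ones (those of lowest order in $\varepsilon$) have total IS probability tending to 1, compares a multiple of $\tau$ with a geometric random variable, and evaluates a generating function. It takes as given that the dominant paths carry asymptotically all of $\mu$. The closest later work known to us is that of Reijsbergen et al. [7, Section 4], who prove BRE and VRE for a related scheme that also allows infinite state spaces. They too estimate the IS probability of the dominant paths, and then compare the contributions of dominant and non-dominant paths to the moments. Sorting paths by their order in $\varepsilon$ is also the basis of the earlier analyses of failure biasing [6, 8].

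Here we avoid both the law of $\tau$ and the sorting of paths. Suppose that $v$ is within a factor $\kappa$ of $\mu$. Let $N$ be the number of nonterminal states where $\mu>0$, and let $\eta$ be the sum of the probabilities of the simple cycles on these states. We show that the IS estimator satisfies

$$
\frac{\mathbb E_{\rm is}[X_{\rm is}^2]}{\mu_0^2}\le\frac{\kappa^{2N}}{1-\kappa^{2N}\eta}
\qquad\text{whenever }\kappa^{2N}\eta<1 .
$$

When $N$ is fixed and $\eta\to0$, this gives VRE if $\kappa\to1$ and BRE if $\kappa$ is bounded. Dominant paths enter only afterwards, as a way of constructing $v$.

Both ingredients have earlier sources. The telescoping bound on the likelihood ratio is taken from [5]. Removing the first cycle of a path is one step of Lawler's loop erasure [3], and the reversibility of this step is an elementary part of Viennot's bijection between paths and self-avoiding paths carrying heaps of cycles [9, Proposition 6.3]; see also [1, Appendix A]. We prove the little that we need directly. Our contribution is to apply this step to the weights that define the second moment, where it replaces the rest of the analysis.

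Section 2 fixes the model and notation. Section 3 proves the inequality above, and Section 4 derives Theorems 1 and 2 of [5], including their assertions about dominant paths. Section 5 gives two examples, which the proofs do not use, and Section 6 concludes.

## 2 Markov Chain Model of a Highly Reliable System

We use the notation of [5]. Let $\{Y_j,\ j\ge0\}$ be a Markov chain with transition probabilities $p(y,y')$ on a finite set $\mathcal Y$. This set is partitioned into the failed states $\mathcal F$, a regeneration state $\mathbf 0'$, and the remaining states $\mathcal U_0$, among which is the initial state $\mathbf 0$. In an HRMS, the chain records the numbers of failed components after each failure or repair, and $\mathbf 0'$ is the copy of $\mathbf 0$ entered when the system is fully repaired. We shall not need this additional structure.

The chain is stopped at the first time $\tau$ when it is in $\mathcal F\cup\{\mathbf 0'\}$. Let $\mu(y)$ be the probability that it stops in $\mathcal F$ when $Y_0=y$, and suppose that $\mu_0=\mu(\mathbf 0)>0$. Then $\mu=1$ on $\mathcal F$, $\mu(\mathbf 0')=0$, and

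$$
\mu(y)=\sum_{y'\in\mathcal Y}p(y,y')\mu(y')\qquad\text{for }y\in\mathcal U_0. \tag{1}
$$

Put $\mathcal V=\{y\in\mathcal U_0:\mu(y)>0\}$ and $N=|\mathcal V|$. An *arc* is a pair $(y,y')$ with $y\in\mathcal V$, $y'\in\mathcal V\cup\mathcal F$, and $p(y,y')>0$. All paths and cycles below are directed and made of arcs. If $w$ is a function on arcs and $\pi$ is a path or a cycle, $w(\pi)$ denotes the product of $w$ over the successive arcs of $\pi$.

For $y\in\mathcal V$, let $\Pi(y)$ be the set of paths from $y$ to $\mathcal F$, so that

$$
\mu(y)=\sum_{\pi\in\Pi(y)}p(\pi).
$$

Let $\Pi_{\rm s}(y)\subseteq\Pi(y)$ consist of the *simple* paths, in which no state is repeated. Let $\mathcal C$ be the set of *simple cycles*, in which the only repetition is the final return to the first state. Cycles that differ only by their starting point are identified. The sets $\Pi_{\rm s}(y)$ and $\mathcal C$ are finite, and each of their members has at most $N$ arcs. We write

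$$
\eta=\sum_{\gamma\in\mathcal C}p(\gamma).
$$

Under IS, the chain is run from $\mathbf 0$ with other transition probabilities $q$, positive on every arc. The estimator $X_{\rm is}$ equals $p(\pi)/q(\pi)$ if the run follows a path $\pi\in\Pi(\mathbf 0)$, and equals 0 otherwise. Since $\pi$ is followed with probability $q(\pi)$,

$$
\mathbb E_{\rm is}[X_{\rm is}]=\mu_0
\qquad\text{and}\qquad
\mathbb E_{\rm is}[X_{\rm is}^2]=\sum_{\pi\in\Pi(\mathbf 0)}\frac{p(\pi)^2}{q(\pi)}. \tag{2}
$$

## 3 The Second Moment under Approximate Zero-Variance Sampling

Let $v$ be a function on $\mathcal Y$ that is positive on $\mathcal V$, equals 1 on $\mathcal F$, and vanishes wherever $\mu$ does. (The last requirement is the meaning of the hypotheses $v/\mu\to1$ and $v=\Theta(\mu)$ at states where $\mu=0$.) With $\tilde v(y)=\sum_{y'}p(y,y')v(y')$, the sampling probabilities of [5] are

$$
q(y,y')=\begin{cases}p(y,y')\,v(y')/\tilde v(y)&\text{if }0<\tilde v(y)<1,\\ p(y,y')&\text{otherwise.}\end{cases} \tag{3}
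$$

They are positive on every arc. We first bound an arbitrary sum over paths in terms of two finite sums.

**Lemma 1** *Let $w$ be a nonnegative function on arcs such that $B=\sum_{\gamma\in\mathcal C}w(\gamma)<1$. Then, for every $y\in\mathcal V$,*

$$
\sum_{\pi\in\Pi(y)}w(\pi)\le\frac1{1-B}\sum_{\pi\in\Pi_{\rm s}(y)}w(\pi).
$$

*Proof* Suppose that $\pi=(y_0\to\dots\to y_k)\in\Pi(y)$ is not simple, and let $j$ be the first index such that $y_j=y_i$ for some $i<j$. Cutting out the simple cycle $\gamma=(y_i\to\dots\to y_j)$ leaves a shorter path $\pi'\in\Pi(y)$, and $w(\pi)=w(\gamma)w(\pi')$. The pair $(\gamma,\pi')$ determines $\pi$. Indeed, none of $y_0,\dots,y_{i-1}$ lies on $\gamma$, so we recover $\pi$ by inserting one turn around $\gamma$ at the point where $\pi'$ first meets $\gamma$.

Hence the total weight $W_n$ of the paths in $\Pi(y)$ with at most $n$ arcs, which is finite, satisfies

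$$
W_n\le\sum_{\pi\in\Pi_{\rm s}(y)}w(\pi)+B\,W_n .
$$

Solve for $W_n$ and let $n\to\infty$. ∎

**Proposition 1** *Suppose that $\mu/\kappa\le v\le\kappa\mu$ for some $\kappa\ge1$, and that $\kappa^{2N}\eta<1$. Then, under the probabilities (3),*

$$
\frac{\mathbb E_{\rm is}[X_{\rm is}^2]}{\mu_0^2}\le\frac{\kappa^{2N}}{1-\kappa^{2N}\eta}. \tag{4}
$$

*Proof* By (1), $0<\tilde v(y)\le\kappa\mu(y)$ for $y\in\mathcal V$. On an arc $(y,y')$, the ratio $p(y,y')/q(y,y')$ equals $\tilde v(y)/v(y')$ if $\tilde v(y)<1$, and otherwise it equals $1\le\tilde v(y)/\mu(y')$. In both cases, the weight $w=p^2/q$ satisfies

$$
w(y,y')\le\kappa^2\,p(y,y')\,\frac{\mu(y)}{\mu(y')}.
$$

The ratios $\mu(y)/\mu(y')$ multiply to $\mu_0$ along a path from $\mathbf 0$ to $\mathcal F$, and to 1 around a cycle. Simple paths and simple cycles have at most $N$ arcs, so

$$
\sum_{\pi\in\Pi_{\rm s}(\mathbf 0)}w(\pi)\le\kappa^{2N}\mu_0\sum_{\pi\in\Pi_{\rm s}(\mathbf 0)}p(\pi)\le\kappa^{2N}\mu_0^2
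\qquad\text{and}\qquad
\sum_{\gamma\in\mathcal C}w(\gamma)\le\kappa^{2N}\eta .
$$

Lemma 1 and (2) now give (4). ∎

## 4 Asymptotic analysis

As in [5], we now take $\{Y_j\}$ to be the jump chain of a continuous-time chain with rates

$$
\lambda(y,y')=a(y,y')\,\varepsilon^{b(y,y')},
$$

where the state space and the constants $a(y,y')\ge0$ and $b(y,y')\ge0$ are fixed. The functions $p$, $\mu$, and $v$ depend on $\varepsilon$, whereas $\mathcal V$, $\Pi(y)$, and $\mathcal C$ do not. All limits are taken as $\varepsilon\to0$, and $X_{\rm is}$ is the estimator based on (3).

**Definition 1** [4, 8] The estimator has *bounded relative error* (BRE) if ${\rm Var}_{\rm is}[X_{\rm is}]/\mu_0^2=O(1)$, and *vanishing relative error* (VRE) if ${\rm Var}_{\rm is}[X_{\rm is}]/\mu_0^2\to0$.

This relative variance is nonnegative, and it equals the left side of (4) minus 1. High-probability cycles are excluded by the same assumption as in [5].

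**Assumption 1** There is a $\delta>0$ such that every cycle occurring in a path of $\Pi(y)$, for any $y\in\mathcal V$, has probability $O(\varepsilon^\delta)$.

Every $\gamma\in\mathcal C$ occurs in such a path, since we can go around $\gamma$ and then proceed to $\mathcal F$. As $\mathcal C$ is finite, Assumption 1 implies that $\eta\to0$.

Each path or cycle $\pi$ satisfies $p(\pi)=(a(\pi)+o(1))\,\varepsilon^{b(\pi)}$ for some constants $a(\pi)>0$ and $b(\pi)\ge0$. The *dominant paths* from $y$ are those that minimize $b(\pi)$ over $\Pi(y)$, and they form the set $\Pi_{\rm d}(y)$. Under Assumption 1, cutting a cycle out of a path strictly lowers its exponent. The minimum is therefore attained, and only by simple paths: $\emptyset\ne\Pi_{\rm d}(y)\subseteq\Pi_{\rm s}(y)$.

**Theorem 1** [5, Theorem 1] *Suppose that Assumption 1 holds and that $v(y)/\mu(y)\to1$ for every $y\in\mathcal V$. Then $X_{\rm is}$ has VRE. Under Assumption 1, the condition on $v$ is met by $v(y)=\sum_{\pi\in\Pi_{\rm d}(y)}p(\pi)$.*

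*Proof* Take $\kappa=\max_{y\in\mathcal V}\max\{v(y)/\mu(y),\,\mu(y)/v(y)\}$. Then $\kappa\to1$ and $\eta\to0$, so (4) applies for small $\varepsilon$ and its right side tends to 1. This gives VRE.

For the second assertion, Lemma 1 with $w=p$ gives, for small $\varepsilon$,

$$
(1-\eta)\,\mu(y)\le\sum_{\pi\in\Pi_{\rm s}(y)}p(\pi)\le\mu(y).
$$

In this finite sum, each non-dominant term is negligible compared with a dominant one, and is therefore $o(\mu(y))$. Dropping these terms, we obtain

$$
\frac1{\mu(y)}\sum_{\pi\in\Pi_{\rm d}(y)}p(\pi)\to1, \tag{5}
$$

as required. ∎

**Theorem 2** [5, Theorem 2] *Suppose that Assumption 1 holds and that $v(y)=\Theta(\mu(y))$ for every $y\in\mathcal V$. Then $X_{\rm is}$ has BRE. Under Assumption 1, the condition on $v$ is met by $v(y)=\sum_{\pi\in\Pi_0(y)}p(\pi)$, for any nonempty sets $\Pi_0(y)\subseteq\Pi_{\rm d}(y)$.*

*Proof* The same $\kappa$ is now bounded, so $\kappa^{2N}\eta\to0$ and the right side of (4) is bounded. For the second assertion, the finitely many dominant paths from $y$ have probabilities of the same order. By (5), each of these probabilities is $\Theta(\mu(y))$, and so is any nonempty sum of them. ∎

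The first assertion of each theorem uses only that $N$ is fixed and $\eta\to0$, so it does not depend on the polynomial form of the rates. The proofs written in [5] also use a polynomial rate of convergence of $v(y)/\mu(y)$, to 1 or to a positive constant. No rate is needed here, and in Theorem 2 the ratio need not converge.

## 5 Examples

The first example shows that Lemma 1 can be an equality for the weights $p^2/q$, and that Theorem 1 fails for general finite chains if cycles are unrestricted. The harm that high-probability cycles can do to IS is well known [2].

*Example 1* Let $\mathcal U_0=\{\mathbf 0,x,z_+,z_-\}$ and $\mathcal F=\{f\}$. The transitions $\mathbf 0\to x$ and $x\to z_\pm$ have rate 1. From each of $z_\pm$, the rates to $x$, $\mathbf 0'$, and $f$ are $1$, $\varepsilon$, and $\varepsilon^2$, respectively. Then $\mu$ equals $\mu_0=\varepsilon/(1+\varepsilon)$ throughout $\mathcal U_0$. With $s=(\varepsilon+\varepsilon^2)/(1+\varepsilon+\varepsilon^2)$, we have $p(z_\pm,x)=1-s$ and $p(z_\pm,f)=s\mu_0$.

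Take $v(\mathbf 0)=v(x)=\mu_0$ and $v(z_\pm)=(1\pm t)\mu_0$, where $0\le t<1$. Formula (3) gives

$$
q(x,z_\pm)=(1\pm t)/2,\qquad q(z_\pm,x)=1-s,\qquad q(z_\pm,f)=s.
$$

For $w=p^2/q$, the two simple paths from $\mathbf 0$ have total weight $A=s\mu_0^2/(1-t^2)$, and the two simple cycles have total weight $B=(1-s)/(1-t^2)$. Every path in $\Pi(\mathbf 0)$ arises in exactly one way from a simple path by inserting a sequence of these cycles at $x$. Thus

$$
\frac{\mathbb E_{\rm is}[X_{\rm is}^2]}{\mu_0^2}=\frac{A}{\mu_0^2}\sum_{k\ge0}B^k=\begin{cases}s/(s-t^2)&\text{if }t^2<s,\\ \infty&\text{otherwise.}\end{cases}
$$

For $t=\sqrt s$, we have $v/\mu\to1$, yet the variance is infinite for every $\varepsilon>0$. ∎

Lemma 1 also applies to sampling laws other than (3).

*Example 2* Suppose that $q\ge q_0$ on every arc, for a constant $q_0>0$. This holds for balanced failure biasing in an HRMS whose repair rates are $\Theta(1)$. For $w=p^2/q$, every simple path or simple cycle $\pi$ then satisfies $w(\pi)\le q_0^{-N}p(\pi)^2$. The simple paths from $\mathbf 0$ thus have total weight at most $q_0^{-N}\mu_0^2$, and the simple cycles at most $q_0^{-N}\eta^2$. By Lemma 1,

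$$
\frac{\mathbb E_{\rm is}[X_{\rm is}^2]}{\mu_0^2}\le\frac1{q_0^N-\eta^2}\qquad\text{whenever }\eta^2<q_0^N .
$$

Under Assumption 1, this recovers Shahabuddin's result [8] that balanced failure biasing estimates $\mu_0$ with BRE. ∎

## 6 Conclusion

For a fixed finite chain without high-probability cycles, the VRE and BRE theorems of L'Ecuyer and Tuffin both follow from the removal of one cycle from a path. Applied to the weights $p^2/q$, this operation bounds the second moment. Applied to the weights $p$, it justifies the approximation of $\mu$ by dominant paths. The bound (4) is non-asymptotic, but its factor $\kappa^{2N}$ makes it conservative for large systems. It does not give BRE for a fixed $\kappa>1$ when the number of states grows as the event becomes rarer, a regime that the theorems of [5] do not cover either.

## References

1. Helmuth, T.: Loop-weighted walk. *Annales de l'Institut Henri Poincaré D* **3**, 55–119 (2016). arXiv:1410.3119
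2. Juneja, S., Shahabuddin, P.: Fast simulation of Markov chains with small transition probabilities. *Management Science* **47**(4), 547–562 (2001)
3. Lawler, G.F.: A self-avoiding random walk. *Duke Mathematical Journal* **47**(3), 655–693 (1980)
4. L'Ecuyer, P., Blanchet, J.H., Tuffin, B., Glynn, P.W.: Asymptotic robustness of estimators in rare-event simulation. *ACM Transactions on Modeling and Computer Simulation* **20**(1) (2010)
5. L'Ecuyer, P., Tuffin, B.: Approximating zero-variance importance sampling in a reliability setting. *Annals of Operations Research* **189**, 277–297 (2011). Numbering and comments refer to the draft of January 21, 2009
6. Nakayama, M.K.: General conditions for bounded relative error in simulations of highly reliable Markovian systems. *Advances in Applied Probability* **28**, 687–727 (1996)
7. Reijsbergen, D., de Boer, P.-T., Scheinhardt, W., Juneja, S.: Path-ZVA: General, efficient, and automated importance sampling for highly reliable Markovian systems. *ACM Transactions on Modeling and Computer Simulation* **28**(3) (2018). arXiv:1806.11255
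8. Shahabuddin, P.: Importance sampling for the simulation of highly reliable Markovian systems. *Management Science* **40**(3), 333–352 (1994)
9. Viennot, G.X.: Heaps of pieces, I: Basic definitions and combinatorial lemmas. In: *Combinatoire énumérative*, Lecture Notes in Mathematics, vol. 1234, pp. 321–350. Springer, Berlin (1986)
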